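# What Is a Transition Likelihood Worth? Minimax Regret of Reinforcement Learning with a Likelihood Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Reinforcement Learning (RL) in which every observed transition comes with its exact probability. This idealizes the density function in the shift-aware Q-learning of Bui et al. (2025), where the likelihood rescales an exploration bonus and the stated regret bound is of order $\sqrt K$. We ask what the best use of this information can achieve. With $S$ states, $A$ actions, horizon $H\gtrsim\log_A S$ and $K\ge(HS^2A)^2$ episodes in a fixed Markov Decision Process (MDP), the minimax regret is
$$\Theta\big(H^2S^{3/2}A\,\min\{\sqrt S,\ \log K\}\big),$$
with absolute constants and no assumption on sub-optimality gaps. Without likelihoods it is $\Omega(\sqrt{H^3SAK})$. We also give a Q-learning algorithm with $O(SAH)$ memory whose worst-case regret is polylogarithmic in $K$. Finally, one distribution shift restores the $\Omega(\sqrt{H^3SAK})$ lower bound, even when the oracle is always up to date.

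## 1 Introduction

In online RL, an agent learns a transition operator from the states it visits. An average of $n$ such observations has error of order $1/\sqrt n$, which leads to the minimax regret $\Theta(\sqrt{H^3SAK})$ for large $K$ (Domingues et al., 2021; Zamir et al., 2026). Q-learning with an Upper Confidence Bound (QUCB) has the same dependence on $K$ up to logarithms and uses little memory (Jin et al., 2018).

Bui et al. (2025) give QUCB an extra input, the likelihood $p(s'|s,a)$ of the transition just observed. Their algorithm, DQUCB, divides the bonus by this number so that surprising transitions increase exploration. They also consider an oracle version with no density estimation error. This raises a question about the input itself: **if the agent is told the exact likelihood of each transition it sees, how small can its regret be?** Such feedback is available whenever a simulator returns the log-probability of its sample but its distribution is too expensive to enumerate.

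One strategy is to record every revealed probability and be optimistic about the rest, which costs $O(H^2S^2A)$. We show that this is optimal only after $e^{\Omega(\sqrt S)}$ episodes. For polynomially many episodes, the correct power of $S$ is $3/2$.

| Result | Likelihoods | Memory | Worst-case regret |
|---|---|---|---|
| QUCB | no | $O(SAH)$ | $\tilde O(\sqrt{H^5SAK})$ |
| Known minimax rate | no | $O(S^2AH)$ | $\Theta(\sqrt{H^3SAK})$ |
| Recording probabilities | yes | $O(S^2AH)$ | $O(H^2S^2A)$ |
| Thms. 4.1 and 4.2 | yes | $O(S^2AH)$ | $\Theta(H^2S^{3/2}A\min\{\sqrt S,\log K\})$ |
| Thm. 4.5 | yes | $O(SAH)$ | $O(H^3S^2A\log^2K)$ |

*Table 1: Regret in a fixed MDP when $K$ exceeds a fixed polynomial in $S,A,H$.*

Tab. 1 places our results next to earlier ones. There are three contributions:

- We determine the minimax regret with a likelihood oracle up to constants, including its dependence on the number of successors of a state-action pair (Thms. 4.1 and 4.2).
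- We show that model-free learning also escapes the $\sqrt K$ rate, with a bound that improves as memory grows (Thm. 4.5).
- We show that no use of the oracle avoids $\sqrt{H^3SAK}$ regret once a single shift is allowed (Thm. 4.6).

## 2 Preliminary

### 2.1 Finite-horizon episodic MDP with a likelihood oracle

The MDP has states $[S]$, actions $[A]$, horizon $H$, known rewards $r_h(s,a)\in[0,1]$ and unknown transitions. We call $z=(s,a,h)$ a *row*, and write $P_z=\mathbb P_h(\cdot|s,a)$ and $P_zf=\sum_xP_z(x)f(x)$. Each $P_z$ has at most $\Gamma\le S$ successors. The unrestricted case is $\Gamma=S$.

As in Bui et al. (2025), an adversary chooses the initial states $s_1^1,\dots,s_1^K$. We take this sequence to be fixed in advance. After playing row $z$, the agent observes
$$s'\sim P_z\qquad\text{and the number}\qquad P_z(s').$$
It cannot query the probability of any other state. It knows $S,A,H,\Gamma,K$ and may randomize. With $V^*,Q^*$ the optimal value functions, its expected regret is
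$$\mathrm{Regret}(K):=\mathbb E\sum_{k=1}^K\Big(V_1^*(s_1^k)-\sum_{h=1}^Hr_h(s_h^k,a_h^k)\Big).$$
The minimax regret $R^*(K)$ is the infimum over agents of the supremum over MDPs and initial states. Throughout,
$$N:=SAH,\qquad \iota:=2\log(2NK),\qquad K_0:=HSA\Gamma .$$

### 2.2 Finite-horizon episodic MDP under one shift

In the second setting, the transitions change after an unknown number $\bar K\ge0$ of episodes. Both the oracle and the benchmark $V_1^*$ then refer to the current MDP. Only Thm. 4.6 and Remark 4.7 concern this setting.

## 3 Likelihood-Weighted UCB

Since $\mathbb E_{s'\sim P_z}[1/P_z(s')]$ is the number of successors, dividing a bonus by the likelihood leaves its average of order $1/\sqrt n$. We use the likelihood in the *estimate*, which allows a bonus of order $1/n$.

**With unrestricted memory**, take a batch of $n$ samples from $P_z$ and discard repetitions. For $\lambda\in(0,1/2]$, define
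$$\hat P_z(x):=w_n(P_z(x))\,\mathbb I[x\text{ occurs in the batch}],\qquad 
w_n(p):=\frac1{\lambda n}\log\frac{1-(1-p)^n}{e^{-\lambda np}-(1-p)^n}. \tag{1}$$
The weights are positive and are not normalized. As $\lambda\to0$ they tend to the Horvitz–Thompson weights $p/(1-(1-p)^n)$. For $\lambda>0$ they are inflated just enough to control underestimation without estimating a variance.

> **Algorithm 1: LW-UCBVI** (for $\Gamma\ge\iota^2$)
>
> Set $\lambda=\iota/(2\sqrt\Gamma)$. Split the visits to each row into consecutive batches of sizes $1,2,4,\dots$ In every episode:
>
> 1. Set $V_{H+1}=0$. For $h=H,\dots,1$ and every row $z=(s,a,h)$, form $\hat P_z$ from its last completed batch, of size $n$, and set
> $$Q_h(s,a)=\min\Big\{H,\ r_h(s,a)+\hat P_zV_{h+1}+\frac{2H\sqrt\Gamma}{n}\Big\},\qquad V_h(s)=\max_aQ_h(s,a).$$
> A row with no completed batch has $Q_h(s,a)=H$.
> 2. Act greedily with respect to $Q$.

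For $\Gamma<\iota^2$, Alg. 1 uses the *recording rule* instead. With $O_z$ the set of successors seen so far,
$$Q_h(s,a)=\min\Big\{H,\ r_h(s,a)+\sum_{x\in O_z}P_z(x)V_{h+1}(x)+H\big(1-P_z(O_z)\big)\Big\}.$$

**With limited memory**, the agent cannot store the set of states it has seen. It therefore sweeps through the likely successors in index order, $\kappa$ at a time, and averages the unlikely ones in the usual way.

> **Algorithm 2: LW-QUCB** (buffer size $\kappa\in[\Gamma]$)
>
> Set $G=\lceil\Gamma/\kappa\rceil$, $Q_h\equiv H$ and $V_{H+1}\equiv0$. Maintain $V_h(s)=\max_aQ_h(s,a)$ and act greedily. Split the visits to each row $z=(s,a,h)$ into stages of lengths $n_1=H$, $n_{i+1}=\lfloor(1+1/H)n_i\rfloor$. In a stage of length $n$:
>
> 1. Set an accumulator $U$ and a pointer to $0$. Call $x$ *heavy* if $P_z(x)\ge2G\iota/n$, and *light* otherwise.
> 2. For every light sample $x$, add $V_{h+1}(x)/n$ to $U$.
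> 3. Divide the first $G\lfloor n/G\rfloor$ visits into $G$ consecutive slots of equal length. During a slot, retain the (at most) $\kappa$ smallest distinct heavy states seen in it that exceed the pointer. When it ends, add $P_z(x)V_{h+1}(x)$ to $U$ for each retained $x$, move the pointer to the largest of them (if any), and empty the buffer.
> 4. When the stage ends, set $Q_h(s,a)\leftarrow\min\{Q_h(s,a),\ r_h(s,a)+U+b_n\}$, where $b_n=3H\iota\sqrt{\Gamma G}/n$.

**Remark 3.1 (Space complexity).** Alg. 1 stores $O(SAH\Gamma)$ numbers and Alg. 2 stores $O(SAH\kappa)$. With $\kappa=1$, the latter matches QUCB.

## 4 Theoretical analysis

We begin with the upper bound.

**Theorem 4.1.** *For every $K\ge1$, Alg. 1 satisfies*
$$\mathrm{Regret}(K)\le26\,H^2SA\sqrt\Gamma\,\min\{\sqrt\Gamma,\ \iota\}.$$

Every factor is necessary, including the logarithm.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, if $A\ge2$, $40\le\Gamma\le S$ and $H\ge4\lceil\log_AS\rceil+6$, then*
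$$R^*(K)\ge c\cdot\begin{cases}\min\{HK,\ \sqrt{H^3SAK}\},&K<K_0,\\[2pt] H^2SA\sqrt\Gamma\,\min\{\sqrt\Gamma,\ \log(eK/K_0)\},&K\ge K_0.\end{cases}$$
*In particular, for $K\ge K_0^2$,*
$$R^*(K)=\Theta\big(H^2SA\sqrt\Gamma\,\min\{\sqrt\Gamma,\ \log K\}\big).$$

**Remark 4.3 (Three regimes).** For the first $K_0$ episodes, the classical lower bound survives the oracle. After that, the regret grows only logarithmically. At $\log K\asymp\sqrt\Gamma+\log K_0$ it has reached its final order $H^2SA\Gamma$.

**Remark 4.4 (Random initial states).** With one fixed initial state, Thm. 4.2's lower bounds hold with $\log(eK/K_0)$ replaced by its square root (Apd. A.4). For i.i.d. initial states and no oracle, Zhang et al. (2023, Thm. 1) prove regret $O(\sqrt{H^3SAK\log^5(SAHK/\delta)})$ with probability $1-\delta$, for all $K$. Under the conditions of Thm. 4.2, the minimax regret with likelihoods and i.i.d. initial states is therefore
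$$\tilde\Theta\big(\min\{HK,\ \sqrt{H^3SAK},\ H^2SA\sqrt\Gamma\}\big)\qquad\text{for every }K.$$

The difficulty in Thm. 4.1 is that $V_{h+1}$ depends on the data. The usual remedy, concentration uniformly over value functions, costs order $\Gamma$ per row and would erase the gain. We combine a variance bound summed over all batch sizes with the profile technique of Zhang et al. (2023).

For Thm. 4.2, each row hides information at $L$ scales of probability, with about $\Gamma/L$ successors per scale. The agent must rule out an imbalance of about $\sqrt\Gamma$ successors at each scale, which costs about $H\sqrt\Gamma$ each time. The imbalance must fit within a scale, so $L\lesssim\sqrt\Gamma$. An error probability of $e^{-O(L)}$ must matter, so $L\lesssim\log K$.

Next, polylogarithmic regret does not require storing a model.

**Theorem 4.5.** *For every $K\ge1$ and $\kappa\in[\Gamma]$, Alg. 2 satisfies*
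$$\mathrm{Regret}(K)=O\big(H^3SA\,\Gamma\iota^2/\sqrt\kappa\big).$$

Finally, we return to shifts, for which the likelihood was originally introduced.

**Theorem 4.6.** *Let $S,A,H$ be as in Thm. 4.2. There is a deterministic MDP with the following property. If an agent with a likelihood oracle has regret $R_0$ on it, then under some single shift of one transition it has regret*
$$R_1\ge c\min\{HK,\ H^3SAK/R_0\},$$
*where $c>0$ is absolute. Hence $\max\{R_0,R_1\}=\Omega(\min\{HK,\sqrt{H^3SAK}\})$.*

**Remark 4.7 (Consequence for DQUCB).** Take $H=A=2$ and deterministic transitions, with one initial action leading to reward $1/2$ and the other to reward $0$. Every observed likelihood equals $1$. So does the ratio of old to new kernels on any unchanged transition, which is how Bui et al. interpret $p$ in their proofs.

Oracle DQUCB keeps the first action's $Q$-value at least $1/2$. The second is $O(\sqrt{\log(K/\delta)/n})$ after $n$ trials, by their Lemma A.1(a) at both steps. The second action is thus tried $O(\log(K/\delta))$ times and is ignored for some stretch of $\Omega(K/\log(K/\delta))$ episodes. Redirecting it to reward $1$ at the start of that stretch causes regret of that order. The $\tilde O(\sqrt K)$ guarantee in their Theorem 4.1 therefore needs a restriction on the shift. None of our results relies on that guarantee.

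## 5 Related work

**Regret in tabular RL.** The $\sqrt K$ rate was established by Azar et al. (2017), Jin et al. (2018) and Domingues et al. (2021), among others. Zhang et al. (2023) removed the burn-in cost, and Zamir et al. (2026) removed the logarithms from the leading term. The logarithmic bounds of Simchowitz and Jamieson (2019) and Yang et al. (2021) scale with inverse gaps, whereas ours hold uniformly over MDPs. Lee and Oh (2025) use a $1/n$ bonus without likelihoods, but its numerator grows like $\sqrt K$. Merlis (2024) studies different side information, namely realized transitions revealed before acting.

We borrow doubling batches and profiles from Zhang et al. (2023), the stage schedule from Zhang et al. (2020), and the error recursion from Jin et al. (2018). The tree with waiting in our lower bound follows Domingues et al. (2021), and the change of measure follows Lai and Robbins (1985). The recording rule is a direct analogue of R-max (Brafman and Tennenholtz, 2002).

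**Samples that reveal their probability.** Weighting distinct samples by their inclusion probabilities is due to Horvitz and Thompson (1952). Canonne and Rubinfeld (2014) and Onak and Sun (2018) study distribution testing with access to probabilities, the latter with exactly our feedback. Closest to our rate, Beretta and Tětek (2022) show that estimating the total weight of $n$ items by proportional sampling takes $\Theta(\sqrt n/\varepsilon)$ samples. These works concern a single distribution. We know of no earlier regret analysis under this feedback.

**Non-stationary RL.** Wei and Luo (2021) and Gerogiannis et al. (2026) handle shifts by deliberately exploring again. Thm. 4.6 shows that likelihoods do not remove this need. Its proof adapts the hidden-change argument of Garivier and Moulines (2011) to an MDP in which the oracle is uninformative.

## 6 Conclusion and Discussion

In a fixed MDP, exact transition likelihoods reduce the minimax regret from order $\sqrt K$ to a bounded quantity, and we have identified the rate at which that bound is approached. Q-learning can obtain polylogarithmic regret with its usual memory. Under a shift the $\sqrt K$ lower bound returns, because the oracle says nothing about transitions that the agent does not try.

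Our analysis assumes exact likelihoods and step-dependent transitions. It does not cover estimated densities or discounted MDPs. For a fixed initial state, a factor of up to $\sqrt{\log K}$ remains between our bounds when $K\ge K_0^2$. We also do not know whether the dependence on $\kappa$ in Thm. 4.5 is optimal.

## A Proofs

### A.1 Notations

Let $Q_h^k,V_h^k$ be the estimates at the start of episode $k$, let $\pi_k$ be the greedy policy, and let $z_h^k=(s_h^k,a_h^k,h)$. For each row $z$ we draw in advance an independent *table* of i.i.d. samples from $P_z$. The $t$-th visit to $z$ reads the $t$-th entry. We write $x_+=\max\{x,0\}$, and $\mathrm{kl}$ for the relative entropy between Bernoulli distributions.

### A.2 Useful Lemmas

**Lemma A.1** (Negative association; Joag-Dev and Proschan, 1983). *Let $(C_x)_x$ be multinomial. If the nonnegative functions $g_x$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_xg_x(C_x)\le\prod_x\mathbb Eg_x(C_x)$.*

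**Lemma A.2** (One batch). *Let $P$ have at most $\Gamma$ atoms, and form $\hat P$ by (1) from $n$ i.i.d. samples. For fixed $f:[S]\to[0,H]$, let $Z(f)=\frac nH(\hat P-P)f$. Put $v_n(P)=\sum_x2nP(x)e^{-nP(x)/4}$. Then*
$$\mathbb Ee^{-\lambda Z(f)}\le1,\qquad \mathbb Ee^{\lambda Z(f)}\le e^{\lambda^2v_n(P)},\qquad \sum_{j\ge0}v_{2^j}(P)\le16\Gamma .$$
The proof is in Apd. A.7.

**Lemma A.3** (Multiscale instances). *Assume the conditions of Thm. 4.2. Let $N_0,L,\nu,g$ be positive integers with*
$$N_0\le N/24,\qquad g\le\nu,\qquad L\nu\le\Gamma/40,\qquad K\ge16N_0L^2\nu\,2^Le^{g^2/\nu}.$$
*Then $R^*(K)\ge HN_0Lg/128$. If $L=1$, one fixed initial state suffices.*

The proof is in Apd. A.8.

### A.3 Proof of Theorem 4.1

Let $D_h^k=Q_h^k(s_h^k,a_h^k)-r_h(s_h^k,a_h^k)-P_{z_h^k}V_{h+1}^k$. Since the policy is greedy, telescoping over $h$ gives
$$\mathrm{Regret}(K)=\mathbb E\sum_k(V_1^*-V_1^k)(s_1^k)+\mathbb E\sum_{k,h}D_h^k. \tag{2}$$

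**The case $\Gamma<\iota^2$.** Under the recording rule, backward induction gives $V^k\ge V^*$. Also $D_h^k\le H(1-P_z(O_z))$ for $z=z_h^k$. This is $H$ times the conditional probability that the visit reveals a new successor. There are at most $N\Gamma$ such discoveries, so the regret is at most $HN\Gamma$.

From now on, $\Gamma\ge\iota^2$. Then $\lambda\le1/2$ and the bonus equals $H\iota/(\lambda n)$. Only batches $j=0,\dots,J-1$ occur, where $J=\lfloor\log_2K\rfloor+1\le\min\{\iota,K\}$. Let $Z_{z,j}$ be the functional of Lem. A.2 for batch $j$ of row $z$, which has size $2^j$.

**Optimism.** By Lem. A.2 and Markov's inequality, $Z_{z,j}(V_{h+1}^*)\ge-\iota/\lambda$ for all $z,j$, except with probability $NJe^{-\iota}\le1/K$. On this event,
$$\hat P_zV_{h+1}^*+H\iota/(\lambda n)\ge P_zV_{h+1}^*.$$
Since $\hat P_z\ge0$, backward induction gives $V^k\ge V^*$. The first term of (2) is therefore at most $H$.

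**Decoupling.** Let $M=NJ$. A *schedule* $\sigma$ is a list of $M$ rows containing each row $J$ times. There are at most $N^M$ schedules. For $0\le\ell\le M$, let $V^{\sigma,\ell}$ be the output of Step 1 when each row has completed as many batches as it has occurrences among the first $\ell$ entries of $\sigma$. For fixed $\sigma$ and $\ell$, the function $V_{h+1}^{\sigma,\ell}$ depends only on the tables at steps greater than $h$. Define
$$W_\sigma=\sum_{z=(s,a,h)}\ \sum_{j<J}\ \max_{0\le\ell\le M}\big(Z_{z,j}(V_{h+1}^{\sigma,\ell})\big)_+ .$$

Fix $\sigma$ and condition on the tables at steps greater than $h$. The summands at later steps are then determined. Those at step $h$ use disjoint batches, so they are independent. By Lem. A.2, each such summand $X$ satisfies
$$\mathbb E[e^{\lambda X}\mid\text{later tables}]\le1+(M+1)e^{\lambda^2v_{2^j}(P_z)}\le(M+2)e^{\lambda^2v_{2^j}(P_z)}.$$
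Integrating out steps $1,2,\dots,H$ in this order gives $\mathbb Ee^{\lambda W_\sigma}\le(M+2)^Me^{16\lambda^2N\Gamma}$. By Jensen's inequality and $N(M+2)\le e^\iota$,
$$\mathbb E\max_\sigma W_\sigma\le\frac1\lambda\log\sum_\sigma\mathbb Ee^{\lambda W_\sigma}\le\frac{M\iota}\lambda+16\lambda N\Gamma. \tag{3}$$

**Summation.** List the rows in the order in which their batches are actually completed, and extend this list to a schedule $\sigma$. Every $V^k$ equals some $V^{\sigma,\ell}$.

The first visit to a row contributes at most $H$ to $\sum D_h^k$. Batch $j$ is used for at most $2^{j+1}$ visits, and at each of them
$$D_h^k\le H2^{-j}\big(Z_{z,j}(V_{h+1}^k)+\iota/\lambda\big).$$
Hence $\sum_{k,h}D_h^k\le HN+2H(\max_\sigma W_\sigma+M\iota/\lambda)$. Using (2), (3) and $M\le N\iota$,
$$\mathrm{Regret}(K)\le H+HN+2HN\Big(\frac{2\iota^2}\lambda+16\lambda\Gamma\Big)\le26HN\iota\sqrt\Gamma.\qquad\blacksquare$$

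### A.4 Proof of Theorem 4.2

**The case $K\ge K_0$.** Choose
$$N_0=\Big\lfloor\frac N{24}\Big\rfloor,\quad L=\min\Big\{\Big\lfloor\sqrt{\tfrac\Gamma{40}}\Big\rfloor,\ 1+\Big\lfloor\log_8\tfrac K{K_0}\Big\rfloor\Big\},\quad \nu=\Big\lfloor\frac\Gamma{40L}\Big\rfloor,\quad g=\lfloor\sqrt{L\nu}\rfloor .$$
Then $L\le\nu$, so $g\le\nu$. Also $g^2/\nu\le L$ and $g\ge\frac12\sqrt{\Gamma/80}$. Since $L(2e)^L\le8^L$,
$$16N_0L^2\nu2^Le^{g^2/\nu}\le16\cdot\frac{K_0}{960}\cdot8^L\le K .$$
Lem. A.3 gives the claim.

For a fixed initial state, keep $N_0$ and take $L=1$, $\nu=\lfloor\Gamma/40\rfloor$ and $g=\lfloor\min\{\nu,\sqrt{\nu\log(eK/K_0)}\}\rfloor$. The condition on $K$ holds because $32e/960<1$. This gives the bound in Remark 4.4.

**The case $128\le K<K_0$.** Choose
$$L=1,\quad N_0=\min\Big\{\Big\lfloor\frac N{24}\Big\rfloor,\Big\lfloor\frac K{128}\Big\rfloor\Big\},\quad \nu=\min\Big\{\Big\lfloor\frac\Gamma{40}\Big\rfloor,\Big\lfloor\frac K{128N_0}\Big\rfloor\Big\},\quad g=\lfloor\sqrt\nu\rfloor .$$
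Lem. A.3 applies because $32e\le128$. If $N_0=\lfloor K/128\rfloor$, it gives $\Omega(HK)$. Otherwise $N_0=\Omega(N)$ and $\nu=\Omega(\min\{\Gamma,K/N\})=\Omega(K/N)$, and it gives $\Omega(H\sqrt{NK})$.

**The case $K<128$.** Let one uniformly chosen initial action lead to an absorbing state with reward $1$, and all others to an absorbing state with reward $0$. The first episode alone costs at least $(H-1)/2=\Omega(HK)$.

Finally, if $K\ge K_0^2$, then both $\log(eK/K_0)$ and $\iota$ are $\Theta(\log K)$, so the lower bound matches Thm. 4.1. $\blacksquare$

### A.5 Proof of Theorem 4.5

**One stage.** Consider a stage of row $z=(s,a,h)$ with samples $X_1,\dots,X_n$. Let $F$ be the function $V_{h+1}$ at its first visit. Given the history before $X_1$ is read, $F$ is fixed and the samples are i.i.d. Put
$$\tilde Pf=\sum_{x\text{ heavy}}P_z(x)f(x)+\frac1n\sum_{t:\,X_t\text{ light}}f(X_t).$$
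The light states have total probability at most $2\Gamma G\iota/n$. For $f$ with values in $[0,H]$, the variable $f(X_t)\mathbb I[X_t\text{ light}]$ therefore has variance at most $2H^2\Gamma G\iota/n$. By Bernstein's inequality, a one-sided deviation of $\tilde Pf$ from $P_zf$ exceeds $2H\iota\sqrt{\Gamma G}/n+2H\iota/(3n)\le b_n$ with probability at most $e^{-\iota}$. Thus, except with probability $2e^{-\iota}$,
$$\tilde PV_{h+1}^*\ge P_zV_{h+1}^*-b_n,\qquad \tilde PF\le P_zF+b_n. \tag{4}$$

Sort the heavy states by index and cut them into at most $G$ consecutive groups of size $\kappa$, the last possibly smaller. If a heavy state exists, then $n\ge G$, so each slot has at least $n/(2G)$ samples. A given heavy state is then missing from a given slot with probability at most $e^{-\iota}$. Hence, except with probability $\Gamma e^{-\iota}$, all of group $\ell$ occurs in slot $\ell$, for every $\ell$. By induction, slot $\ell$ then retains exactly group $\ell$, so each heavy state is added once.

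Let $\mathcal E$ be the event that these conclusions hold in every stage that is started. Then $\Pr(\mathcal E^c)\le NK(\Gamma+2)e^{-\iota}\le1/K$.

**Optimism.** The estimates never increase. Work on $\mathcal E$, and suppose that $Q\ge Q^*$ has held so far. Every value read during the stage lies between $V_{h+1}^*$ and $F$, so at its end $\tilde PV_{h+1}^*\le U\le\tilde PF$. By (4), the updated value satisfies
$$0\le(Q_h-Q_h^*)(s,a)\le P_z(F-V_{h+1}^*)+2b_n. \tag{5}$$
By induction, (5) holds after every update.

**Recursion.** Let $\psi_h^k=P_{z_h^k}(V_{h+1}^k-V_{h+1}^*)$, which is nonnegative on $\mathcal E$. For a visit in stage $i\ge3$, apply (5) to stage $i-1$. By monotonicity, the term $P_z(F-V_{h+1}^*)$ is at most the average of $\psi_h^{k'}$ over the visits $k'$ of stage $i-2$. Moreover $n_i/n_{i-2}\le(1+1/H)^2$.

The first two stages contain at most $3H$ visits. Since $n_{i+1}\ge(1+\frac1{2H})n_i$, a row completes at most $1+3H\log K\le2H\iota$ stages. Each contributes bonuses totalling at most $2n_{i+1}b_{n_i}\le12H\iota\sqrt{\Gamma G}$. So on $\mathcal E$,
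$$\sum_k(Q_h^k-Q_h^*)(s_h^k,a_h^k)\le\Big(1+\frac1H\Big)^2\sum_k\psi_h^k+C,\qquad C:=SAH^2\big(3+24\iota^2\sqrt{\Gamma G}\big).$$
Outside $\mathcal E$, the inequality holds after adding $5HK$ to the right side.

Define
$$\Delta_h=\mathbb E\sum_k(V_h^k-V_h^{\pi_k})(s_h^k),\qquad \Phi_h=\mathbb E\sum_k(V_h^k-V_h^*)(s_h^k)\le\Delta_h .$$
We have $\mathbb E\sum_k\psi_h^k=\Phi_{h+1}$ and $\mathbb E\sum_k(Q_h^*-Q_h^{\pi_k})(s_h^k,a_h^k)=\Delta_{h+1}-\Phi_{h+1}$. Therefore
$$\Delta_h\le\Delta_{h+1}+\Big[\Big(1+\frac1H\Big)^2-1\Big]\Phi_{h+1}+C+5H\le\Big(1+\frac1H\Big)^2\Delta_{h+1}+C+5H .$$
Since $\Delta_{H+1}=0$, we get $\mathrm{Regret}(K)\le\Delta_1+H\le e^2H(C+5H)+H$. The claim follows from $G\le2\Gamma/\kappa$. $\blacksquare$

### A.6 Proof of Theorem 4.6

**A common skeleton.** This construction is also used for Lem. A.3. Let $d=\lceil\log_AS\rceil$ and $H'=\lceil H/2\rceil$. There are $\lfloor S/2\rfloor$ *routing* states and $\lceil S/2\rceil$ absorbing *outcome* states. Rewards are paid only in outcome states, during the last $H'$ steps. A *good* state pays $1$ per step and a *bad* state pays $0$. One bad state is called $\bot$.

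- Episodes start in a routing state. At step $1$, action $1$ is *safe* and leads to an outcome state. Every other action leads to routing state $1$.
- Steps $2,\dots,d+1$ form a deterministic $A$-ary tree through which any routing state can be reached at step $d+2$. Routing states are reused across steps.
- At steps $d+2,\dots,\lfloor H/2\rfloor$, action $1$ keeps the routing state unchanged. Each other row at a routing state in these steps is an *exit*.
- All transitions not otherwise specified lead to $\bot$.

The number of exits is
$$N_1=\lfloor S/2\rfloor(A-1)(\lfloor H/2\rfloor-d-1)\ge\frac S3\cdot\frac A2\cdot\frac H4=\frac N{24}\ge4 .$$

**The shift.** Let the safe action lead to an outcome state paying $1/2$ per step, and let all exits lead to $\bot$. Each use of an exit loses $H'/2$, so the expected number of uses is at most $2R_0/H'$. Since $R_0\le H'K/2$, the integer
$$B=\big\lfloor\min\{K,\ H'N_1K/(8R_0)\}\big\rfloor$$
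is positive. There are at least $K/(2B)$ disjoint blocks of $B$ consecutive episodes. For some exit and some block, the expected number of uses is thus at most $\frac{2R_0}{H'}\cdot\frac{2B}{N_1K}\le\frac12$.

Redirect that exit to a good state from the start of that block onward. Every revealed likelihood is $1$ in both environments, so the two runs can be coupled to agree until the redirected exit is used. With probability at least $1/2$, it is not used during the block, and each episode of the block then loses at least $H'/2$. Hence $R_1\ge BH'/4$. $\blacksquare$

### A.7 Proof of Lemma A.2

Fix an atom $x$ of probability $p$. Put $u=np$, $q=(1-p)^n$ and $y=e^{-\lambda u}$, so that $q\le e^{-u}<e^{-u/2}\le y<1$. Let $Y_x=n(\hat P(x)-p)$. By (1), $e^{\lambda nw_n(p)}=(1-q)/(y-q)$. Therefore
$$\mathbb Ee^{-\lambda Y_x}=\frac{q+(y-q)}y=1,\qquad 
\mathbb Ee^{\lambda Y_x}=y\Big(q+\frac{(1-q)^2}{y-q}\Big)=1+\frac{q(1-y)^2}{y-q}.$$
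We have $1-y\le\lambda u$ and
$$\frac q{y-q}\le\frac1{e^{u/2}-1}=\frac{e^{-u/4}}{2\sinh(u/4)}\le\frac2ue^{-u/4}.$$
Thus $\mathbb Ee^{\lambda Y_x}\le\exp(2\lambda^2ue^{-u/4})$.

Now $Z(f)=\sum_xt_xY_x$ with $t_x=f(x)/H\in[0,1]$. Each $Y_x$ is a nondecreasing function of the number of occurrences of $x$. By Lem. A.1 and Jensen's inequality,
$$\mathbb Ee^{\pm\lambda Z(f)}\le\prod_x\mathbb Ee^{\pm\lambda t_xY_x}\le\prod_x\big(\mathbb Ee^{\pm\lambda Y_x}\big)^{t_x},$$
which proves the first two claims. For the third, put $u_j=2^jp$. Then
$$\sum_j2u_je^{-u_j/4}\le4\sum_j\int_{u_j/2}^{u_j}e^{-t/4}\,dt\le16 .$$
Summing over the atoms finishes the proof. $\blacksquare$

### A.8 Proof of Lemma A.3

**Instances.** Use the skeleton of Apd. A.6, and call $N_0$ of its exits *arms*. Set
$$m=8\nu,\qquad p_j=\frac{2^{-j}}m,\qquad \varepsilon_j=\frac{gp_j}2,\qquad \mu=\frac{1-2^{-L}}2 .$$
Besides $\bot$, use outcome states $(j,i,b)\in[L]\times[m]\times\{0,1\}$, where $(j,i,b)$ is good if $b=1$ and bad otherwise. They fit because $2Lm+1\le2S/5+1\le\lceil S/2\rceil$.

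Each arm $e$ has hidden vectors $\omega_j^e\in\{0,1\}^m$ for $j\in[L]$. It moves to $(j,i,\omega_{j,i}^e)$ with probability $p_j$, and to $\bot$ with the remaining probability $2^{-L}$. It has $Lm+1\le\Gamma$ successors. We call $j$ the *scale* of the outcome. The revealed likelihood is a known function of the observed state, so it carries no additional information.

Let $B=\lfloor K/L\rfloor$. The hypothesis on $K$ gives
$$B\ge N_0Lm\,2^Le^{8g^2/m}. \tag{6}$$
*Phase* $j\in[L]$ is the $j$-th block of $B$ episodes, all of which start in routing state $j$. From that state, the safe action leads to a fixed good state with probability $\mu+\varepsilon_j$, and otherwise to $\bot$. Leftover episodes start in state $1$ and have nonnegative expected regret.

Under the prior $\Pi_0$, all $\omega_j^e$ are independent and uniform among vectors with $m/2$ ones. Every arm then reaches a good state with probability exactly $\mu$. The prior $\Pi_{e,j}$ differs only in that $\omega_j^e$ has $m/2+g$ ones, so arm $e$ succeeds with probability $\mu+2\varepsilon_j$. It suffices to bound the average regret under one of these priors.

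Let $T_{e,j}$ be the number of pulls of $e$ in phases $1,\dots,j$, and let $T_{e,0}=0$.

**Case 1: $\mathbb E_0T_{e,j}>2^jm/16$ for all $e,j$.** Under $\Pi_0$, a pull in phase $j$ costs $H'\varepsilon_j$. Since $\sum_{j\ge i}\varepsilon_j\le2\varepsilon_i$, the regret is at least
$$H'\sum_{e,j}\varepsilon_j\,\mathbb E_0[T_{e,j}-T_{e,j-1}]\ge\frac{H'}2\sum_{e,j}\varepsilon_j\,\mathbb E_0T_{e,j}\ge\frac{H'N_0Lg}{64}.$$

**Case 2: $\mathbb E_0T_{e,j}\le2^jm/16$ for some $e,j$.** Let $T'$ count those of the $T_{e,j}$ pulls whose outcome has scale $j$. Each pull has conditional probability $2^{-j}$ of doing so, hence $\mathbb E_0T'\le m/16$. By Markov's inequality, the event
$$\mathcal F=\{T_{e,j}\le2^jm/4,\ \ T'\le m/4\}$$
has $\Pr_0(\mathcal F)\ge1/2$.

Generate the scales and indices in the table of arm $e$ independently of the hidden vectors. Order the indices at scale $j$ by first appearance, and let $Y_t$ be the bit of the $t$-th index. By exchangeability, $(Y_1,\dots,Y_m)$ is uniform among vectors with the prescribed number of ones. It is independent of the scales and indices, the other hidden vectors, the other tables and the agent's random seed. Those other variables have the same joint law under $\Pi_0$ and $\Pi_{e,j}$. Together with $Y_1,\dots,Y_{m/4}$ they determine $\mathcal F$, because $\mathcal F$ fails if a further bit is read by the end of phase $j$.

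Given $t<m/4$ bits, the next bit has mean $a\in[1/3,2/3]$ under $\Pi_0$. Under $\Pi_{e,j}$ it has mean $a'=a+g/(m-t)$, where $g/(m-t)\le4g/(3m)\le1/6$. Consequently
$$\mathrm{kl}(a,a')\le\frac{(a-a')^2}{a'(1-a')}\le\frac{16g^2}{9m^2}\cdot\frac{36}5\le\frac{16g^2}{m^2}.$$
By the chain rule and data processing, $\mathrm{kl}(\Pr_0(\mathcal F),\Pr_{e,j}(\mathcal F))\le4g^2/m$. Since $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$,
$$\Pr\nolimits_{e,j}(\mathcal F)\ge\tfrac14e^{-8g^2/m}.$$

On $\mathcal F$, inequality (6) shows that at least $B/2$ episodes of phase $j$ do not pull $e$. Under $\Pi_{e,j}$, every choice other than $e$ in that phase costs at least $H'\varepsilon_j$ in expectation. Using (6) again, the regret is at least
$$H'\cdot\frac{g\,2^{-L}}{2m}\cdot\frac B2\cdot\frac14e^{-8g^2/m}\ge\frac{H'N_0Lg}{16}.$$

In both cases, $H'\ge H/2$ gives the bound $HN_0Lg/128$. $\blacksquare$
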